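# SHARP COST EXPONENTS OF DETERMINISTIC ITERATION WITHOUT THE GRAM MATRIX FOR NON-LIPSCHITZ STRONGLY MONOTONE POTENTIAL EQUATIONS, AND APPLICATION TO FINITE ELEMENTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $H$ be a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$, and let $G$ be a self-adjoint operator with $\kappa^{-1}I\le G\le I$. It defines the energy norm and its dual,
$$\|x\|=(Gx,x)^{1/2},\qquad \|g\|_*=(G^{-1}g,g)^{1/2}.$$
This article concerns the equation
$$Ax=b,\tag{1.1}$$
where $A$ is strongly monotone and of controlled size in these norms, but $G$ is not available to the solver. For finite element equations of order $2m$, $H$ is the space of coefficient vectors, $G$ is the Gram matrix of the basis, and $\kappa$ is of order $h^{-2m}$.

You and Xu [1] showed that the iteration
$$x_{n+1}=x_n+t_n(b-Ax_n)\tag{1.2}$$
solves such equations with neither the Gram matrix nor a Lipschitz condition. They then looked for large parameters $t_n$ to speed it up. We ask how fast any method can be once both are given up.

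For Lipschitz gradients the answer is known. Nesterov's method [3] needs $O(\sqrt\kappa)$ evaluations for a fixed accuracy, and this is optimal [4]. The parameters in (1.2) alone give $\sqrt\kappa$ for symmetric linear equations [2] and $\kappa^{0.786\ldots}$ for nonlinear ones [5]. The latter order is sharp for predetermined parameters on the class of all smooth strongly convex functions [6]. Acceleration for smooth operators without a potential is studied in [7] and [8].

For $\nu$-Hölder gradients, the rate of Nemirovskii and Nesterov [9] corresponds to $\kappa^{(1+\nu)/(1+3\nu)}$ evaluations. However, the lower bounds for nonsmooth convex functions in [4], [10] and [11] do not require the function to be well conditioned in any Hilbert norm. This requirement is a strong restriction, and Theorem 2 shows that a method can profit from it without knowing the norm. To our knowledge, the best lower bound for variational equations (1.1) has been the $\sqrt\kappa$ given by quadratics.

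We close this gap in the exponent for deterministic methods in high dimension. For strongly monotone gradients, the infimum of the exponents $\rho$ such that $O(\kappa^\rho)$ evaluations suffice for each fixed accuracy is as follows (Corollary 1).

| Hypothesis in the energy norm | Optimal exponent |
|---|---|
| linear growth | $1$ |
| linear growth and $\nu$-Hölder continuity, in the form (B$_\nu$) below | $\frac{1+\nu}{1+3\nu}$ |
| the same, with $Ax-b$ within relative distance $\sin\theta$ of $G(x-x^*)$, where $x^*$ solves (1.1) | $\min\left\{\frac{1+\nu}{1+3\nu},\frac{\pi}{2\pi-2\theta}\right\}$ |
| any modulus of continuity valid on the whole space | $\frac12$ |

The main result is the lower bound, Theorem 1. It shows that the order $\sqrt\kappa$ is lost for every $\nu<1$, even for gradients arbitrarily close to a linear one. Its proof rests on a renorming of Hilbert space, which we obtain from a martingale inequality. Theorem 3 shows that for discontinuous gradients no choice of nonnegative parameters can bring (1.2) below the exponent $1$, even where methods with memory come close to $1/2$. Section 3 treats finite elements.

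## 2. Optimal Convergence Theorems

We begin with two definitions.

**Definition 1.** *A problem is a triple $(A,b,G)$ for which (1.1) has a solution $x^*$ with $\|x^*\|\le1$. It is variational if $Ax-b\in\partial f(x)$ for all $x$, where $f:H\to\mathbb R$ is convex and $f(x^*)=0$. A method is a deterministic rule that produces each point $x_k$ from the values of $A$, and of $f$ if it exists, at $x_0,\dots,x_{k-1}$. It may use $b$, $\kappa$ and the constants below, but not $G$.*

**Definition 2.** *For $\alpha,M>0$, $0\le\nu\le1$ and $0<\theta<\pi/2$, we consider the following conditions, each for all $x,y\in H$:*

- (A) $\ (Ax-Ay,x-y)\ge\alpha\|x-y\|^2$;
- (B$_\nu$) $\ \|Ax-Ay\|_*\le M\|x-y\|^\nu(1+\|x\|+\|y\|)^{1-\nu}$;
- (C$_\theta$) $\ \|Ax-b-G(x-x^*)\|_*\le\sin\theta\,\|x-x^*\|$;
- (U) $\ \|Ax-Ay\|_*\le\varphi(\|x-y\|)$, *where $\varphi$ is continuous and nondecreasing and $\varphi(0)=0$.*

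Condition (B$_0$) is linear growth, a case of the upper control of [1], and (U) is the continuity condition of [1]. Condition (B$_\nu$) becomes stronger as $\nu$ increases. Set
$$\rho_1(\nu)=\frac{1+\nu}{1+3\nu},\qquad \rho_2(\theta)=\frac{\pi}{2\pi-2\theta},\qquad \gamma=\frac{1-\nu}{1+\nu},$$
so that $\rho_1=1/(2-\gamma)$. The positive constants $c$, $C$, and those implied by $\asymp$, never depend on $\kappa$, $n$, the dimension, or the integer $J$ below.

**Theorem 1.** *Let $0\le\nu<1$, $0<\theta<\pi/2$ and $\frac12<\rho<\min\{\rho_1(\nu),\rho_2(\theta)\}$. There are constants $\alpha,M,c,C$, depending only on $\nu,\theta,\rho$, with the following property. If $\kappa\ge C$ and $\dim H\ge\kappa+2n+2$, then for every method there is a variational problem, with $A$ continuous and satisfying* (A), (B$_\nu$) *and* (C$_\theta$), *on which*
$$\|x_n-x^*\|\ge c\exp(-Cn\kappa^{-\rho}).$$

The proof needs three lemmas. Let $J=2^I\ge2$ and $r=1-1/J$. For $y$ in the complex space $\ell^2=\ell^2(\mathbb Z)$, with norm $|y|$, put $\hat y(z)=\sum y_kz^k$ and
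$$\|y\|_s^2=\int|\hat y(z)|^2\,|1-rz|^{-2s},$$
where the integral is the mean over $|z|=1$. The norms $\|\cdot\|_s$ and $\|\cdot\|_{-s}$ are dual to each other. For $0<s<1/2$,
$$\|y\|_{-s}^2\asymp J^{-2s}|y|^2+\sum_{j=1}^Jj^{-1-2s}\sum_k|y_{k+j}-y_k|^2,\tag{2.1}$$
because the symbols of both sides at $z=e^{i\omega}$, $|\omega|\le\pi$, are comparable to $(J^{-1}+|\omega|)^{2s}$.

Let $P_n$ set the coordinates $k>n$ to zero, and let $P_\infty$ be the identity. We use the classical bound of Babenko [12] and Helson–Szegő [13],
$$\|P_ny\|_s\le\sec(\pi s)\,\|y\|_s,\qquad 0\le s<\tfrac12.\tag{2.2}$$
To see it, write $u=P_ny$, $v=y-u$ and $w=(1-rz)^{-2s}$. Then $\int\hat v\,\overline{\hat u}\,w=0$, since only positive frequencies occur. Also $|\arg w|\le\pi s$, so $\big||w|-w\cos\pi s\big|\le|w|\sin\pi s$. Hence $|\langle v,u\rangle_s|\le\sin(\pi s)\|u\|_s\|v\|_s$, which gives (2.2).

We seek an equivalent norm in which all $P_n$ are contractions and whose square is strongly convex and Hölder smooth. Guirao and Hájek [15] obtained uniformly convex and uniformly smooth renormings that make a given basis monotone. Here we need specific power types, with constants independent of $J$.

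We use Lépingle's inequality [16]. For a scalar martingale $(Y_t)_{0\le t\le T}$ and $q>2$, it states that
$$\mathbb E\,V_q(Y)^2\le C_q\,\mathbb E|Y_T|^2,\qquad V_q(Y)=\sup_{t_0<t_1<\cdots}\Big(\sum_i|Y_{t_{i+1}}-Y_{t_i}|^q\Big)^{1/q}.$$

**Lemma 1.** *Let $0<s<1/2$, and let $(Z_t)_{0\le t\le T}$ be an $\ell^2$-valued martingale on a finite probability space. Let $\tau_k\in\{0,\dots,T\}$ be random and nondecreasing in $k\in\mathbb Z$; these need not be stopping times. Then the sequence $\zeta_k=Z_{\tau_k}(k)$ satisfies*
$$\mathbb E\|\zeta\|_{-s}^2\le C\,\mathbb E\|Z_T\|_{-s}^2.$$

*Proof.* Apply (2.1) to $\zeta$ and write
$$\zeta_{k+j}-\zeta_k=\big[Z_{\tau_{k+j}}(k+j)-Z_{\tau_{k+j}}(k)\big]+\big[Z_{\tau_{k+j}}(k)-Z_{\tau_k}(k)\big].$$
Doob's inequality, applied term by term, bounds the contributions of $|\zeta|^2$ and of the first bracket. It remains to estimate $\sum_{j\le J}j^{-1-2s}S_j(Z)^2$, where $S_j$ is the seminorm
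$$S_j(Z)=\Big(\mathbb E\sum_k|Z_{\tau_{k+j}}(k)-Z_{\tau_k}(k)|^2\Big)^{1/2}.$$

Let $Q_i$ average a sequence over the dyadic blocks of length $2^i$. Put $Z^i=(Q_i-Q_{i+1})Z$ for $0\le i<I$ and $Z^I=Q_IZ$, so that $Z=\sum_i Z^i$. Let $\beta_i^2=\mathbb E|Z_T^i|^2$. We have
$$|(Q_i-Q_{i+1})y|^2\le|y-Q_{i+1}y|^2\le2^{-i-1}\sum_{1\le j<2^{i+1}}\sum_k|y_{k+j}-y_k|^2.$$
Therefore (2.1) gives
$$\sum_{i=0}^I2^{-2si}\beta_i^2\le C\,\mathbb E\|Z_T\|_{-s}^2.\tag{2.3}$$

By Doob's inequality, $S_j(Z^i)\le4\beta_i$. For $j\le2^i$ we need a better bound. Fix $q$ with $s<1/q<1/2$. On a dyadic block of length $2^i$, all coordinates of $Z^i$ equal one scalar martingale $Y$. A residue class modulo $j$ contains at most $2^{i+1}/j$ indices $k$ of the block, and their intervals $[\tau_k,\tau_{k+j}]$ do not overlap. By Hölder's inequality,
$$\sum_{k\in\text{block}}|Y_{\tau_{k+j}}-Y_{\tau_k}|^2\le j\,(2^{i+1}/j)^{1-2/q}\,V_q(Y)^2.$$
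Lépingle's inequality, summed over the blocks, now gives $S_j(Z^i)\le C(j2^{-i})^{1/q}\beta_i$.

Consequently, for $2^l\le j<2^{l+1}$ and $\eta=\min\{s,1/q-s\}$,
$$2^{-sl}S_j(Z)\le C\sum_i2^{-\eta|i-l|}\,2^{-si}\beta_i.$$
Young's convolution inequality and (2.3) finish the proof. ∎

The next norm is a variant of Pisier's martingale renorming [14], in which truncations are allowed between the martingale steps.

**Lemma 2.** *For $0<s<1/2$ there are $K=K(s)\ge1$ and a norm $\|\cdot\|_X$ on $\ell^2$ such that*
$$\begin{gathered}\|y\|_s^2\le\|y\|_X^2\le K\|y\|_s^2,\qquad \|P_ny\|_X\le\|y\|_X,\\ \|y\|_X^2+K^{-1}\|h\|_X^2\le\tfrac12\big(\|y+h\|_X^2+\|y-h\|_X^2\big).\end{gathered}\tag{2.4}$$

*Proof.* Consider finite filtered probability spaces whose initial $\sigma$-field is trivial. A *chain from $y$* consists of adapted vectors $y_0=y,y_1,\dots,y_T$ and adapted indices $n_t\in\mathbb Z\cup\{\infty\}$ such that
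$$y_t=P_{n_t}\mathbb E_ty_{t+1},\qquad 0\le t<T.$$
Put $d_t=y_t-\mathbb E_{t-1}y_t$ and $\Sigma=\sum_{t\ge1}\mathbb E\|d_t\|_s^2$. We claim that
$$\Sigma\le K\,\mathbb E\|y_T\|_s^2.\tag{2.5}$$

Let $m_t=\min\{n_t,\dots,n_{T-1}\}$ and $m_T=\infty$. Backward induction gives $y_t=\mathbb E_tP_{m_t}y_T$. Hence
$$\mathbb E\|d_t\|_s^2=\mathbb E\langle d_t,y_t\rangle_s=\mathbb E\langle d_t,P_{m_t}y_T\rangle_s.$$
Let $W$ be the Fourier multiplier $|1-rz|^{-2s}$, and put
$$Z_t=W(d_1+\dots+d_t),\qquad \tau_k=\#\{t\ge1:m_t<k\}.$$
Since $m_t$ is nondecreasing in $t$, we have $m_t\ge k$ exactly when $t>\tau_k$. Summing over $t$, with $\zeta$ as in Lemma 1, we obtain
$$\Sigma=\mathbb E\,(Z_T-\zeta,\,y_T)\le\big(\mathbb E\|Z_T-\zeta\|_{-s}^2\big)^{1/2}\big(\mathbb E\|y_T\|_s^2\big)^{1/2}.$$
By orthogonality of martingale differences, $\mathbb E\|Z_T\|_{-s}^2=\Sigma$. Thus Lemma 1 proves (2.5).

Let $\Psi(y)$ be the infimum of $K\,\mathbb E\|y_T\|_s^2-\Sigma$ over all chains from $y$. Then $0\le\Psi(y)\le K\|y\|_s^2$, and $\Psi(\lambda y)=|\lambda|^2\Psi(y)$ for complex $\lambda$. Placing $P_ny$ in front of a chain from $y$ shows that $\Psi(P_ny)\le\Psi(y)$.

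Next take chains from $y+h$ and $y-h$, and pad them to equal length by constant steps. Joining them by a fair coin toss, with $n_0=\infty$, gives
$$\Psi(y)+\|h\|_s^2\le\tfrac12\big(\Psi(y+h)+\Psi(y-h)\big).$$
So $\Psi$ is midpoint convex and locally bounded, hence convex. Taking $y=0$ gives $\Psi(h)\ge\|h\|_s^2$. The norm $\Psi^{1/2}$ satisfies (2.4). ∎

**Lemma 3.** *Let $0<\nu<1$, $0<2s<\gamma$ and $\pi s<\theta<\pi/2$. There is a function $\Phi$ on $\ell^2$, equal to half the square of a norm, such that*
$$\cos^2\theta\,\|y\|_s^2\le2\Phi(y)\le\|y\|_s^2,\qquad \Phi(P_ny)\le\Phi(y),\tag{2.6}$$
$$c\|h\|_s^2\le\Phi(y+h)+\Phi(y-h)-2\Phi(y)\le C\|h\|_s^{1+\nu}(\|y\|_s+\|h\|_s)^{1-\nu}.\tag{2.7}$$

*Proof.* Let $X$ be the space of Lemma 2 for the index $s/\gamma<1/2$, and let $Y=[\ell^2,X]_\gamma$ be the complex interpolation space. Weighted $L^2$ spaces and vector-valued $\ell^p$ spaces interpolate with equality of norms [17, Theorems 5.5.3 and 5.1.2]. Hence $\|y\|_s^2\le\|y\|_Y^2\le K\|y\|_s^2$, and each $P_n$ is a contraction on $Y$.

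The last inequality in (2.4) says that the map $(u,v)\mapsto(u+v,K^{-1/2}(u-v))$ has norm at most $\sqrt2$ on $X\oplus_2X$. The same holds on $\ell^2\oplus_2\ell^2$, so that inequality passes to $Y$.

The map $(y,h)\mapsto(y+h,y-h)$ has norm at most $\sqrt2$ on $\ell^2\oplus_2\ell^2$, and also from $X\oplus_1X$ to $X\oplus_2X$. With $p=2/(1+\gamma)=1+\nu$, interpolation gives
$$\tfrac12\big(\|y+h\|_Y^2+\|y-h\|_Y^2\big)\le(\|y\|_Y^p+\|h\|_Y^p)^{2/p}\le\|y\|_Y^2+2\|h\|_Y^p(\|y\|_Y+\|h\|_Y)^{2-p}.\tag{2.8}$$

It remains to improve the equivalence constant. For $\eta>0$ put
$$\Phi_\eta(y)=\min_{u+v=y}\Big\{\sup_n\|P_nu\|_s^2+\eta\|u\|_Y^2+\eta^{-1}\|v\|_Y^2\Big\}.$$
This is the square of a norm, and $\Phi_\eta(P_ny)\le\Phi_\eta(y)$. By (2.2),
$$(1+\eta)^{-1}\|y\|_s^2\le\Phi_\eta(y)\le(\sec^2\pi s+\eta K)\|y\|_s^2.$$
Since $\pi s<\theta$, the function $\Phi=\Phi_\eta/(2\sec^2\pi s+2\eta K)$ satisfies (2.6) when $\eta$ is small.

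For the lower bound in (2.7), take minimizing decompositions $y\pm h=u_\pm+v_\pm$ and use their average as a decomposition of $y$. The convexity inequality for $Y$ gains at least
$$c\big(\|u_+-u_-\|_s^2+\|v_+-v_-\|_s^2\big)\ge2c\|h\|_s^2.$$
For the upper bound, take a minimizing decomposition $y=u+v$ and write $y\pm h=u+(v\pm h)$. Then apply (2.8) at $v$, noting that $\|v\|_Y\le C\|y\|_s$. ∎

*Proof of Theorem 1.* If $\nu=0$, we increase it slightly, keeping $\rho<\rho_1(\nu)$. Define $s$ by $2-2s=1/\rho$. The hypotheses on $\rho$ then become those of Lemma 3. Put $c_s=\frac14\cos^2\pi s$, and let $J$ be the largest power of two with $J^{2-2s}\le c_s\kappa$. For $\kappa\ge4/c_s$ we have $2\le J\le\kappa$ and $J\asymp\kappa^\rho$.

We first construct the energy norm. Let $N=J+n+1$, and identify $\mathbb R^N$ with the real sequences supported in $[0,N)$. Define $D:\mathbb R^N\to\mathbb R^N$ by $(De)_k=e_k-re_{k-1}$, where $e_{-1}=0$. Define $G_0$ by
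$$\|e\|^2=(G_0e,e)=c_s\|De\|_s^2.$$
The vector $De$ is a truncation of the sequence with transform $(1-rz)\hat e$, so (2.2) gives $G_0\le I$. The sequence with transform $\widehat{De}/(1-rz)$ agrees with $e$ on $[0,N)$. It follows that $|e|^2\le J^{2-2s}\|De\|_s^2$, so $G_0\ge\kappa^{-1}I$. It also follows, by the Cauchy–Schwarz inequality, that
$$|e_k|^2\le\|De\|_s^2\int|1-rz|^{2s-2}\le CJ^{1-2s}\|e\|^2.\tag{2.9}$$

Choose $\xi\in\mathbb R^N$ and $a>0$ such that $D\xi=a\mathbf 1_{[0,J)}$ and $\|\xi\|=1$. Since $\|\mathbf 1_{[0,J)}\|_s^2\le J^{1+2s}$, we have $a\ge J^{-1/2-s}$. Therefore
$$\xi_{J+n}=aJ(1-r^J)\,r^{n+1}\ge\tfrac14J^{1/2-s}r^n.$$
Let $E_k$ be the subspace of vectors supported in $[0,k)$. By (2.9),
$$\|x-\xi\|\ge c\,r^n\ge c\,e^{-2n/J}\qquad\text{for all }x\in E_{J+n}.\tag{2.10}$$

Now put $f_0(x)=c_s\Phi(D(x-\xi))$. By (2.7), every subgradient $g$ of $f_0$ at $x$ satisfies
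$$0\le f_0(x+h)-f_0(x)-(g,h)\le C\|h\|^{1+\nu}(\|x-\xi\|+\|h\|)^{1-\nu}.$$
Hence $f_0$ is differentiable. We check the three conditions for $\nabla f_0$.

- Condition (A) follows from the lower bound in (2.7).
- By convexity,
$$(\nabla f_0(y)-\nabla f_0(x),h)\le f_0(y+h)-f_0(x)-(\nabla f_0(x),y+h-x).$$
Maximizing over $\|h\|=\|y-x\|$ and using the preceding estimate gives (B$_\nu$).
- Let $e=x-\xi$ and $g=\nabla f_0(x)$. The function $[e]=\sqrt{2f_0(\xi+e)}$ is a norm with $\cos\theta\|e\|\le[e]\le\|e\|$. Thus $(g,e)=[e]^2$ and $\|g\|_*\le[e]$. Hence $\|g-G_0e\|_*^2\le\|e\|^2-[e]^2\le\sin^2\theta\,\|e\|^2$, which is (C$_\theta$).

Each evaluation reveals at most one new coordinate:
$$x\in E_k,\quad J\le k<N\quad\Longrightarrow\quad\nabla f_0(x)\in E_{k+1}.\tag{2.11}$$
Indeed, $y=D(x-\xi)$ lies in $E_{k+1}$. By (2.6), $\Phi(y+v)\ge\Phi(y)$ whenever $v$ is supported in $(k,N)$. So the gradient at $y$ of $\Phi$ restricted to $\mathbb R^N$ lies in $E_{k+1}$, and $D^{T}$ preserves this subspace.

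Finally we apply the resisting oracle argument of [4]. For an isometry $U:\mathbb R^N\to H$ with columns $u_0,\dots,u_{N-1}$, set
$$f(x)=f_0(U^*x)+\tfrac12|x-UU^*x|^2,\qquad G=UG_0U^*+I-UU^*,\qquad A=b+\nabla f.$$
This problem has the solution $x^*=U\xi$ and satisfies the three conditions, with constants independent of $U$.

Choose orthonormal $u_0,\dots,u_{J-1}$ arbitrarily. Once the method has produced $x_k$, where $0\le k\le n$, choose a unit vector $u_{J+k}$ orthogonal to $x_0,\dots,x_k$ and to the earlier columns. The dimension of $H$ permits this. Then $U^*x_k\in E_{J+k}$. By (2.11), the values $f(x_k)$ and $Ax_k$ involve only columns already chosen, so the construction is consistent. At the end $U^*x_n\in E_{J+n}$, and (2.10) proves the theorem. ∎

We turn to the matching upper bounds. Parts (i) and (ii) below adapt known methods. The first follows [9] and the inexact oracle analysis of [18]. The second combines an iteration defined by a conformal map, as in [19], with the small gain argument of [20].

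**Theorem 2.** *Fix $\varepsilon>0$. In every Hilbert space $H$, a point $x$ with $\|x-x^*\|\le\varepsilon$ can be found*

(i) *in $C\kappa^{\rho_1(\nu)}$ evaluations, for variational problems satisfying* (A) *and* (B$_\nu$);

(ii) *in $C\kappa^{\rho}$ evaluations, for any fixed $\rho>\rho_2(\theta)$ and problems satisfying* (C$_\theta$);

(iii) *in $C\sqrt\kappa$ evaluations, for variational problems satisfying* (A) *and* (U).

*Here $C$ depends only on $\varepsilon$, $\rho$ and the data in the stated conditions.*

**Lemma 4.** *Let $f$ be strongly convex with modulus $\mu$ in the norm $|\cdot|$, with minimum $f(x^*)=0$, and let $g(y)\in\partial f(y)$. Let $L\ge\mu$, $\tau=\sqrt{\mu/L}$, $0\le\delta\le\tau/8$ and $\sigma\ge0$. Suppose that for all $y,h$,*
$$f(y+h)\le(1+\delta)f(y)+(g(y),h)+\tfrac L4|h|^2+\sigma.\tag{2.12}$$
*Then Nesterov's step*
$$y=\frac{x+\tau z}{1+\tau},\qquad x^+=y-\frac{g(y)}L,\qquad z^+=(1-\tau)z+\tau y-\frac\tau\mu g(y)$$
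*satisfies $V^+\le(1-\tau/2)V+2\sigma$, where $V=f(x)+\frac\mu2|z-x^*|^2$.*

*Proof.* Write $g=g(y)$ and $Q=f(y)-|g|^2/(2L)$. Expanding the square and using $\tau(z-y)=y-x$, we get
$$\tfrac\mu2|z^+-x^*|^2\le\tfrac\mu2\big[(1-\tau)|z-x^*|^2+\tau|y-x^*|^2\big]+(1-\tau)(g,x-y)+\tau(g,x^*-y)+\frac{|g|^2}{2L}.$$
By strong convexity, $Q+\frac\mu2|z^+-x^*|^2\le(1-\tau)V$. Taking $h=-2g/L$ in (2.12) gives $f(y)\le4Q+2\sigma$. Taking $h=-g/L$ gives $f(x^+)\le Q+\delta f(y)+\sigma$. Hence $V^+\le(1+4\delta)(1-\tau)V+2\sigma$, and the claim follows. ∎

*Proof of Theorem 2.* In (i) and (iii) we take $\mu=\alpha/\kappa$ and start Lemma 4 from $x=z=0$. Note that $f(x)\ge\frac\alpha2\|x-x^*\|^2$.

(i) For $0<\delta\le1$, condition (B$_\nu$) and Young's inequality give
$$f(y+h)-f(y)-(Ay-b,h)\le M\|h\|^{1+\nu}(1+2\|y\|+\|h\|)^{1-\nu}\le\delta(1+f(y))+\tfrac14C_1\delta^{-\gamma}|h|^2,$$
where we may take $C_1\ge\alpha$. Put
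$$c_0=\min\{1/8,\ \alpha\varepsilon^2/16\},\qquad \tau=(\mu c_0^\gamma/C_1)^{1/(2-\gamma)},\qquad \delta=\sigma=c_0\tau,\qquad L=C_1\delta^{-\gamma}.$$
Then $\tau^2=\mu/L$ and $\tau\asymp\kappa^{-\rho_1}$. The initial value of $V$ is at most $C$. By Lemma 4, $f(x_n)\le Ce^{-n\tau/2}+\alpha\varepsilon^2/4$, which proves (i).

(ii) We may assume $\rho<1$. Put $\theta'=\pi-\pi/(2\rho)>\theta$, and fix $q$ with $\sin\theta<q<\sin\theta'$. Let $L$ be a large constant and $l=1/(L\kappa)$. Then
$$\Big|\arg\frac{w-l}{L-w}\Big|<\theta'\qquad\text{whenever }|w-\lambda|\le q\lambda,\quad \kappa^{-1}\le\lambda\le1,$$
because $|\arg w|\le\arcsin q$, while $l/|w|$ and $|w|/L$ are $O(1/L)$. For $|z|<1$ define
$$\omega(z)=\Big(\frac{1-z}{1+z}\Big)^{1/\rho},\qquad \psi(z)=\frac{l-L\omega(z)}{1-\omega(z)}.$$
We have $(\psi-l)/(L-\psi)=-\omega$ and $|\arg\omega|<\pi-\theta'$. Hence $|\psi-\lambda|\ge q\lambda$ for every $\lambda$ in the spectrum of $G$. The function $\psi$ has a single pole, at $0$, and a single zero $z_0\in(0,1)$, with $1-z_0\asymp\kappa^{-\rho}$.

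Expand $-1/\psi(z_0z)=\sum_{j\ge1}k_jz^j$, and use the method
$$x_0=0,\qquad x_n=\sum_{j<n}k_{n-j}(b-Ax_j).$$
Write $e_n=x_n-x^*$ and $Ax_n-b=G(e_n-v_n)$, so that $\|v_n\|\le\sin\theta\,\|e_n\|$. The formal series $e(z)=\sum e_n(z/z_0)^n$ and $v(z)=\sum v_n(z/z_0)^n$ satisfy
$$e=\frac{\psi(\psi-G)^{-1}}{1-z/z_0}\,e_0-G(\psi-G)^{-1}v.$$
Both operator functions are holomorphic in the disc. In the energy norm, the second is bounded by $1/q$. By the maximum principle, the first is bounded by $2/(q(1-z_0))$.

The coefficients of $e$ up to order $n$ depend only on $e_0$ and $v_0,\dots,v_n$. So Parseval's identity shows that $S_n=(\sum_{j\le n}z_0^{-2j}\|e_j\|^2)^{1/2}$ satisfies
$$S_n\le C\kappa^\rho+q^{-1}\sin\theta\;S_n.$$
Thus $\|e_n\|\le C\kappa^\rho z_0^n$, and $C\kappa^\rho\log(2\kappa)$ steps suffice. Starting from a slightly smaller $\rho$ absorbs the logarithm.

(iii) We use values of $A$ far from the solution as a preconditioner. With $M=\max\{\varphi(1),\alpha\}$, subdivision of segments gives $\|Ax-Ay\|_*\le M(1+\|x-y\|)$. For $R\ge1$ put $Bv=(A(Rv)-A0)/R$. This continuous gradient satisfies (A), $B0=0$ and
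$$\|Bv-Bv'\|_*\le M(\|v-v'\|+1/R).$$

Let $f(x)\le M$, which holds at $x=0$. Put $g=Ax-b$, and let $d$ solve $Bd=g$. Both $\|g\|_*$ and $\|d\|$ are bounded by constants. Lemma 4 applies to the equation $Bd=g$ with $\delta=0$, $L=8M$ and $\sigma=M/R^2$. Taking $R=C\kappa^{1/4}$, we obtain in $C\sqrt\kappa$ evaluations a vector $\tilde d$ with $\|\tilde d-d\|$ below any prescribed constant. In particular $\|\tilde d\|\le C_1$.

Fix $\varepsilon_1\in(0,1/2]$ with $4M\varepsilon_1\le\alpha\varepsilon^2$. If $\|x-x^*\|\ge\varepsilon_1$, then $\alpha\varepsilon_1\le\|g\|_*\le M(\|d\|+1/R)$. For large $R$ this gives $(g,d)\ge\alpha\|d\|^2\ge2c_1$, so we can arrange that $(g,\tilde d)\ge c_1$.

Choose $t>0$ with $tC_1\le\varepsilon_1$ and $C_1\varphi(tC_1)\le c_1/2$. If $\|x-x^*\|\ge\varepsilon_1$, the step $x\mapsto x-t\tilde d$ lowers $f$ by at least $tc_1/2$. Otherwise it ends within $2\varepsilon_1$ of $x^*$. In both cases
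$$f(x-t\tilde d)\le\max\{f(x)-tc_1/2,\ 2M\varepsilon_1\}\le M.$$
A bounded number of such steps gives $f(x)\le\alpha\varepsilon^2/2$. ∎

Call $\rho$ *admissible* for a list of conditions if, for each $\varepsilon>0$ and each choice of $\alpha,M,\varphi$, there is a constant $C$ such that $C\kappa^\rho$ evaluations give accuracy $\varepsilon$ for all $\kappa$ and in all dimensions.

**Corollary 1.** *For variational problems satisfying* (A), *the infimum of the admissible exponents is*

- $\rho_1(\nu)$ *under* (B$_\nu$);
- $\min\{\rho_1(\nu),\rho_2(\theta)\}$ *under* (B$_\nu$) *and* (C$_\theta$);
- $1/2$ *under* (U).

*Proof.* Combine Theorems 1 and 2. For $\nu=1$ and for (U), the lower bound is the classical quadratic one. It also follows from the proof of Theorem 1 with $s=0$ and $\Phi(y)=\frac12|y|^2$. ∎

**Remark.** Under (A) and (B$_0$), the errors of (1.2) with $x_0=0$ and a constant parameter $t$ satisfy $|e_0|^2\le\kappa$ and
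$$|e_{n+1}|^2\le|e_n|^2-2\alpha t\|e_n\|^2+Ct^2(1+\|e_n\|^2).$$
Summing, we see that for small $t$ the mean of the first $C\kappa$ iterates has accuracy $\varepsilon$. Under linear growth alone, the averaged iteration of [1] therefore has the optimal exponent, even among variational problems.

Under (C$_\theta$) with small $\theta$, the method of Theorem 2(ii) has an exponent close to $1/2$, but it uses all earlier residuals. We now show that large parameters in (1.2) cannot replace this memory.

**Theorem 3.** *For every $\theta\in(0,\pi/2)$ there are $m$ and $C$ with the following property. For each $\kappa\ge2C$ there is one variational problem in $\mathbb R^{m+1}$, with $A$ discontinuous and satisfying* (A) *with $\alpha=\frac12$ and* (C$_\theta$), *such that for every sequence $t_n\ge0$ the iteration (1.2) from $x_0=0$ satisfies*
$$\|x_n-x^*\|\ge\tfrac12(1-C/\kappa)^n.$$

*Proof.* Fix $\eta=\frac1{14}\sin\theta$ and an integer $m\ge(24/\eta^2)^2$, and assume $\kappa\ge2^m$. Let $G=\operatorname{diag}(\kappa^{-1},\lambda_1,\dots,\lambda_m)$ with $\lambda_j=2^{1-j}$. We use the coordinates $a=G^{1/2}(x-x^*)$, with $x^*$ chosen so that the initial point is $a=(1,0,\dots,0)$. Write $a_0^\oplus=\max\{a_0,0\}$, and put
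$$f=\tfrac12|a|^2+\eta\,a_0^\oplus\,\ell(a)-2\eta\,a_0|a|,\qquad \ell(a)=m^{-1/2}\sum_{j=1}^m|a_j|\le|a|.$$

The function
$$a_0^\oplus\ell+\tfrac12|a|^2=\tfrac12\sum_{j\ge1}\big(m^{-1/2}a_0^\oplus+|a_j|\big)^2+\tfrac12\min\{a_0,0\}^2$$
is convex, and the gradient of $a_0|a|$ has Lipschitz constant at most $3$. So $f$ is strongly convex in $a$, with modulus $1-7\eta\ge\frac12$. Select the subgradient by taking $\operatorname{sgn}0=1$ and by taking the derivative of $a_0^\oplus$ to be $0$ at $0$. It differs from $a$ by at most $5\eta|a|$, which gives (C$_\theta$).

For $a\ne0$ put $\sigma=1-2\eta a_0/|a|\in[\frac12,2]$ and $w=\eta a_0^\oplus/\sqrt m$. A step with parameter $t$ leads to a point $a'$ with
$$a_0'\ge a_0-\frac t\kappa\big(a_0^\oplus-\eta|a|\big),\qquad a_j'=(1-t\sigma\lambda_j)a_j-t\lambda_jw\operatorname{sgn}a_j\quad(j\ge1).$$

Consider the seminorm
$$\Gamma(a)=\int_0^\infty\max_{1\le j\le m}|a_j|(1-\lambda_ju)_+\,du\le\sum_{j\ge1}\frac{|a_j|}{2\lambda_j}\le2^m|a|,$$
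which is nondecreasing in each $|a_j|$. At the vector with $a_j=\lambda_j$ its value lies between $m/8$ and $m/2$. The lower bound comes from the nonoverlapping intervals $[1/(4\lambda_j),1/(2\lambda_j)]$. We follow the quantity $V=a_0+\eta\Gamma(a)/(2\kappa)$.

Suppose first that $t\le2^{m+2}$. For $v\ge0$ we have $|1-v\lambda|(1-\lambda u)_+\ge(1-\lambda(u+v))_+$. With $v=t\sigma$ this gives
$$\Gamma(a')\ge\Gamma(a)-2t|a|-twm/2.$$
Hence $V'\ge V-Ca_0^\oplus/\kappa$, where $C=2^{m+2}(1+\eta^2\sqrt m/4)$.

Suppose next that $t>2^{m+2}$. Then $t\sigma\lambda_j\ge4$, so $|a_j'|\ge3|a_j|+t\lambda_jw$. Therefore
$$\Gamma(a')\ge\max\{3\Gamma(a),\ twm/8\}\ge\Gamma(a)+twm/12.$$
It follows that $V'\ge V+t\kappa^{-1}a_0^\oplus(\eta^2\sqrt m/24-1)\ge V$.

As long as $V>0$ we have $a_0^\oplus\le V$, so $V'\ge(1-C/\kappa)V$ in both cases. Initially $V=1$, and always $V\le2|a|=2\|x-x^*\|$. This proves the theorem. ∎

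**Remark.** The parameters in Theorem 3 may be chosen with full knowledge of the operator and its solution. The bound therefore covers Chebyshev and silver parameters, line searches and all adaptive rules with $t_n\ge0$.

## 3. Application

We now return to the boundary value problem of [1]. On a bounded domain $\Omega\subset\mathbb R^d$, we seek $u\in H_0^m(\Omega)$ such that
$$B(u,v):=\sum_{|\beta|\le m}\int_\Omega A_\beta(x,u,\dots,D^mu)\,D^\beta v\,dx=0\qquad\forall v\in H_0^m(\Omega).\tag{3.1}$$
We assume the following.

i) The coefficient vector $\mathbf A=(A_\beta)$ is a Carathéodory function of the form $\nabla_\xi W(x,\xi)$, and $\mathbf A(\cdot,0)\in L^2(\Omega)$.

ii) $B(u,u-v)-B(v,u-v)\ge\alpha\|u-v\|_{H^m}^2$ for all $u,v\in H_0^m(\Omega)$.

In place of a Lipschitz condition we assume one of
$$|\mathbf A(x,\xi)-\mathbf A(x,\xi')|\le M|\xi-\xi'|^\nu(1+|\xi|+|\xi'|)^{1-\nu},\tag{3.2}$$
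$$|\mathbf A(x,\xi)-\mathbf A(x,\xi')|\le\varphi(|\xi-\xi'|).\tag{3.3}$$

Let $S_h\subset H_0^m(\Omega)$ have the basis $\{\phi_i\}$, and let $u_h$ be the Galerkin solution. Multiply the basis by a common factor so that its $H^m$ Gram matrix satisfies $\kappa^{-1}I\le G\le I$. We suppose that $\kappa\le Ch^{-2m}$, as holds for the usual elements on quasi-uniform meshes. For $u=\sum a_i\phi_i$ put $F(a)=(B(u,\phi_i))_i$. Then
$$\|a\|=\|u\|_{H^m},\qquad \|F(a)-F(a')\|_*=\sup_{0\ne v\in S_h}\frac{B(u,v)-B(u',v)}{\|v\|_{H^m}}.$$

**Theorem 4.** *Assume* i) *and* ii), *and fix $\varepsilon>0$. Without using $G$, one can compute $u\in S_h$ with $\|u-u_h\|_{H^m}\le\varepsilon$ in $Ch^{-2m\rho_1(\nu)}$ evaluations of $F$ under (3.2), and in $Ch^{-m}$ evaluations under (3.3). The constant $C$ does not depend on $h$.*

*Proof.* The operator $F$ is a gradient and satisfies (A). Hölder's inequality turns (3.2) into (B$_\nu$). Under (3.3), subdivision of segments shows that for each $\eta>0$,
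$$|\mathbf A(x,\xi)-\mathbf A(x,\xi')|\le\eta+C_\eta|\xi-\xi'|.$$
This gives (U) with the modulus $t\mapsto\inf_\eta(\eta|\Omega|^{1/2}+C_\eta t)$. Finally, $\|u_h\|_{H^m}\le\|\mathbf A(\cdot,0)\|_{L^2}/\alpha$, so Theorem 2 applies after a rescaling independent of $h$. ∎

The Gram matrix in Theorem 1 was chosen against the method. For methods that combine earlier residuals, the lower bound already holds with the standard nodal basis.

**Theorem 5.** *Let $m=1$ and $d\ge2$. Let $S_h$ consist of the continuous piecewise linear elements, with the nodal basis, on shape-regular quasi-uniform triangulations of a polyhedral domain. Let $0\le\nu<1$ and $\frac12<\rho<\rho_1(\nu)$. For each small $h$ there is a convex $C^1$ functional on $H_0^1(\Omega)$ with the following properties.*

1) *Its derivative satisfies* (A) *and* (B$_\nu$) *in the $H^1$ norm, with constants independent of $h$. Its minimizer $u_h$ lies in $S_h$, and $\|u_h\|_{H^1}\asymp1$.*

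2) *Let $F$ be its gradient with respect to the nodal coefficients. If $a^{(0)}=0$ and $a^{(k)}\in\operatorname{span}\{F(a^{(j)}):j<k\}$ for all $k$, then*
$$\Big\|\sum_ia_i^{(k)}\phi_i-u_h\Big\|_{H^1}\ge c\qquad\text{for all }k\le ch^{-2\rho}.$$

*Proof.* We may take $\kappa\asymp h^{-2}$, and we have $N_h=\dim S_h\asymp\kappa^{d/2}$. The increasing eigenvalues of $G$ satisfy $\mu_i\asymp i^{2/d}/\kappa$. Indeed, the mass matrix is equivalent to a multiple of the identity, so the lower bound follows from the min–max principle and Weyl's law. The upper bound follows by testing with $i$ disjoint interpolated bumps of width $\asymp i^{-1/d}$, and from $G\le I$ when $i\asymp N_h$.

Take $G_0$ and $f_0$ from the proof of Theorem 1, with $\theta$ close to $\pi/2$ and $n=J$. Thus $N=2J+1\asymp\kappa^\rho$. Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $G_0$. By (2.9),
$$j/\lambda_j\le\operatorname{tr}G_0^{-1}\le CNJ^{1-2s}\le C\kappa.$$
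Since $\kappa\lambda_j\ge1$ and $d\ge2$, this gives $j\le C(\kappa\lambda_j)^{d/2}$. The indices
$$i_j=j+\lfloor N_h\lambda_j^{d/2}/2\rfloor$$
are strictly increasing, do not exceed $N_h$ for small $h$, and satisfy $\mu_{i_j}\asymp\lambda_j$.

Let $U$ be the isometry that sends the $j$-th eigenvector of $G_0$ to the $i_j$-th eigenvector of $G$. Its range is invariant under $G$, and $(GUe,Ue)\asymp(G_0e,e)$. For $u\in H_0^1(\Omega)$, let $\Pi u=\sum a_i\phi_i$ be its $H^1$-orthogonal projection onto $S_h$. The functional
$$f_0(U^*a)+\tfrac12\|a-UU^*a\|^2+\tfrac12\|u-\Pi u\|_{H^1}^2$$
has property 1). By (2.11) and induction, $a^{(k)}\in UE_{J+k}$ for $k\le J$. Property 2) now follows from (2.10). ∎

**Remark.** Theorem 5 covers the iteration of [1], momentum methods, nonlinear conjugate gradients and Anderson acceleration, all without a preconditioner. Its functional depends on $h$ and is not an integral of a local density. Thus, for these elements and methods, no argument that uses only the potential, (A) and (B$_\nu$) can lower the first exponent in Theorem 4. We have not proved the lower bound for local coefficients as in (3.1), nor Theorem 1 for randomized methods.
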